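\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bph}{\boldsymbol{\phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal{B}}

\title{A Model, a Hessian, or Everything: What a Federation Must Transfer for Fast Adaptation at the Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated meta-learning, a platform sends what it has learned from source nodes to a target node, which should then solve a similar task with few gradient evaluations. We determine how the optimal number of evaluations depends on the size of the message, over all messages and all adaptation rules, for smooth strongly convex losses in high dimension $d$ and at high accuracy $\epsilon$. Outside two transition windows, the answer takes only three values, up to constant factors. With $o(d^2)$ bits, no meta-learner beats accelerated fine-tuning of the ordinary federated model, and on quadratic tasks it cannot even improve the leading constant. At order $d^2$ bits the federated Hessian can be sent, and it remains optimal among all messages of up to almost $\epsilon^{-d}$ bits. Beyond that size, only the Hessian dissimilarity of the target matters. Further, we show that a constant number of bits per matrix entry already gives the benefit of the Hessian, up to an arbitrarily small power of the condition number.
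\end{abstract}

\section{Introduction}

An edge device that has to act in real time can afford only a few passes over its data. Lin, Yang and Zhang \cite{lin} proposed to prepare for this in advance. A federation of source nodes with similar tasks trains together, a platform forwards the result, and the target node finishes with a short local computation. The question that drives their work is which knowledge the platform ought to forward. They choose a MAML initialization \cite{finn}, and they analyze its training under bounds on how much the gradients and Hessians of the nodes differ.

An initialization is one candidate among many. A platform could also send learning rates \cite{metasgd}, a factored preconditioner \cite{curvature}, or a neural network that acts as the optimizer \cite{l2l}. Analyzing these one at a time cannot tell us whether a better kind of knowledge has been overlooked. We therefore ask: {\em ``If the platform may send any $S$ bits, and the target may use them in any way, how many local gradients does the target need?''}

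Let the losses be $\mu$-strongly convex and $H$-smooth, with $\kappa=H/\mu$. Let $\sigma$ bound the difference between the Hessians of the target loss and the federated loss, and let $\tau$ bound the variation of the federated Hessian near the federated optimum. Table~\ref{tab} gives the answer for $\sigma\ge\mu$. Theorem 4 also covers $\sigma<\mu$, where a constant number of gradients can suffice.

\begin{table}[t]
\caption{Optimal adaptation cost for fixed small $\epsilon$ and large $d$. Here $\eta>0$ is any small constant.}
\label{tab}
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lll}
\toprule
Message bits & What to send & Target gradients\\
\midrule
$S\ll d^2$ & model & $\sqrt{H/\mu}\,\log\frac1\epsilon$\\[2pt]
$d^2\ll S\le\epsilon^{-(1-\eta)d}$ & model, Hessian & $\sqrt{(\sigma+\tau)/\mu}\,\log\frac1\epsilon$\\[2pt]
$S\ge\epsilon^{-(1+\eta)d}$ & whole loss & $\sqrt{\sigma/\mu}\,\log\frac1\epsilon$\\
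\bottomrule
\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We prove that messages of subquadratic size do not speed up adaptation in the worst case (Theorem 2). This holds even if all nodes have the same Hessian, the platform knows the task distribution, and computation is free. The bound has the exact rate of the Chebyshev iteration. It covers every initialization, preconditioner and learned optimizer of that size.
\item We prove that once the Hessian has been sent, no further knowledge saves more than a constant factor until the message is exponentially long (Theorem 3). With matching algorithms, this gives the three levels of Table~\ref{tab} and the exponents of both thresholds (Theorem 4).
\item We show that the Hessian need not be sent accurately (Theorem 5). With its eigenvectors at $O(k)$ bits per entry, a recursive procedure comes within a factor $O(2^k\kappa^{1/k}\log\kappa)$ of the second level.
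\end{itemize}

\section{Related Work}

Convergence analyses of federated and gradient-based meta-learning \cite{lin,fallah,mishchenko} fix the adaptation rule and study the training of its initialization. Khodak et al.\ \cite{khodak} give regret bounds in terms of task similarity, and Saunshi et al.\ \cite{saunshi} prove sample complexity lower bounds for convex meta-learning of an initialization. Metz et al.\ \cite{metz} study the costs and benefits of learned optimizers experimentally. We leave both the transferred object and the adaptation rule unrestricted.

Hessian similarity is known to reduce communication in distributed optimization \cite{dane}. The rate $\sqrt{\sigma/\mu}\log(1/\epsilon)$ appears in the lower bound of Arjevani and Shamir \cite{arjevani} and is attained by Kovalev et al.\ \cite{kovalev}; see also \cite{proxy}. These works assume full access to the similar loss, which is the last row of Table~\ref{tab}. Algorithm 1 is an accelerated proximal extragradient method of the kind in \cite{monteiro,kovalev}, and Theorem 1 adds only the accounting of bits and rounding errors. Theorem 3(a) is the counterpart of \cite{arjevani} in our model.

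The closest lower bounds concern algorithms with no side information. The deterministic case is classical \cite{nemirovski}. Randomized matrix-vector algorithms were treated by Braverman et al.\ \cite{braverman}. Derezi\'nski, Epperly and Meyer \cite{dem}, building on \cite{chewi}, recently proved that positive definite systems need $(\frac14-o(1))\sqrt\kappa\log(1/\epsilon)$ products; see also \cite{shamir}. They also use the conditional law of a Haar matrix, for one-sided solvers. These results do not cover an algorithm that receives a message computed from the entire matrix. The memory lower bounds of \cite{marsden} limit what an algorithm can remember, whereas our target has unlimited memory.

To remove the message, we solve many instances in sequence and take a union bound over all messages. This device comes from the study of non-uniform security; see, e.g., \cite{chung}. Our main technical step is a potential for linear solvers whose large deviations are small enough to survive that union bound. The recursion in Section V borrows from iterative refinement \cite{carson} and multilevel preconditioning \cite{amli}. We are not aware of an earlier bound like Theorem 5.

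\section{Knowledge Transfer for Real-Time Adaptation}

\subsection{Problem Formulation}

As in \cite{lin}, the source nodes have losses $L_i$ on $\mathbb{R}^d$ with weighted average $L_w=\sum_i\omega_iL_i$, and the target has a local loss $L_t$. Let $\bth_w$ and $\bth_t^\star$ be the minimizers of $L_w$ and $L_t$. Norms are Euclidean or spectral, and $c,C$ denote positive universal constants.

\begin{assumption}
$L_w$ and $L_t$ are twice continuously differentiable, and their Hessians lie between $\mu I$ and $HI$.
\end{assumption}
\begin{assumption}
For every $\bth\in\mathbb{R}^d$,
\begin{align*}
\|\nabla L_t(\bth)-\nabla L_w(\bth)\|&\le\delta,\\
\|\nabla^2L_t(\bth)-\nabla^2L_w(\bth)\|&\le\sigma.
\end{align*}
\end{assumption}
It follows that $\|\bth_t^\star-\bth_w\|\le R\triangleq\delta/\mu$. Let $\cB$ be the closed ball of radius $3R$ around $\bth_w$.
\begin{assumption}
$\|\nabla^2L_w(\bth)-\nabla^2L_w(\bth_w)\|\le\tau$ for every $\bth\in\cB$.
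\end{assumption}

Assumption 2 is the node similarity condition of \cite{lin}, applied to the target. A $\rho$-Lipschitz Hessian, as assumed there, gives Assumption 3 with $\tau=3\rho R$. We do not assume bounded gradients. Throughout, $\delta>0$, $\sigma,\tau\in[0,H]$ and $\epsilon\in(0,1/2]$. A pair $(L_w,L_t)$ that satisfies Assumptions 1--3 is {\em admissible}.

An {\em $(S,T)$-protocol} has two phases.
\begin{itemize}
\item \textbf{Transfer:} The platform knows the source losses exactly. It sends $\bth_w$, which is free of charge, and a message in $\{0,1\}^S$.
\item \textbf{Adaptation:} The target evaluates $L_t$ and $\nabla L_t$ at $T$ adaptively chosen points, and outputs a model $\bph$.
\end{itemize}
Both sides know the parameters, share randomness, and may use any measurable rules. Let $T^\star(S)$ be the least $T$ for which some $(S,T)$-protocol achieves
\begin{equation}\label{goal}
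\|\bph-\bth_t^\star\|\le\epsilon R
\end{equation}
with probability at least $1/2$ on every admissible pair. Our algorithms are deterministic and use the sources only through $L_w$. In the lower bounds, every source loss may be taken equal to $L_w$.

\subsection{Transfer and Adaptation Algorithms}

We use three messages.
\begin{itemize}
\item \textbf{Model only:} The message is empty.
\item \textbf{Hessian:} The platform aggregates the local Hessians at $\bth_w$ and sends a rounded copy of $\nabla^2L_w(\bth_w)$.
\item \textbf{Gradient table:} The platform sends rounded values of $\nabla L_w$ on a fine net of $\cB$.
\end{itemize}
In each case the target runs Algorithm 1. Given a point $y$ and $\nabla L_t(y)$, it uses the message to find a point $x$ with
\begin{equation}\label{prox}
\|\nabla L_t(x)+\lambda(x-y)\|\le\tfrac\lambda2\|x-y\|+\xi.
\end{equation}
A better message permits a smaller $\lambda$, and so a longer step. For a rounded Hessian $\hat A$, the step is
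\begin{equation}\label{newton}
x=y-(\hat A+\lambda I)^{-1}\nabla L_t(y).
\end{equation}

\begin{algorithm}[t]
\footnotesize
\caption{Adaptation at the target node}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} $\bth_w$, the message, $\lambda>0$, $\xi\ge0$, $n$
\State $a\leftarrow\sqrt{\mu/(\mu+\lambda)}$; $x_0\leftarrow\bth_w$; $z_0\leftarrow\bth_w$;
\For{$i=0,\dots,n-1$}
\State $y_i\leftarrow(x_i+az_i)/(1+a)$;
\State Find $x_{i+1}$ satisfying \eqref{prox} with $y=y_i$;
\State $z_{i+1}\leftarrow(1-a)z_i+a\,(x_{i+1}-\nabla L_t(x_{i+1})/\mu)$;
\EndFor
\State \textbf{return} $\bph=x_n$.
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}

We first bound the cost of adapting with the three messages, and then show that no other message does better. For $\Lambda>0$ define
\begin{equation*}
q(\Lambda)=\frac{\sqrt{1+\Lambda/\mu}-1}{\sqrt{1+\Lambda/\mu}+1},\quad
N(\Lambda)=1+\frac{\log(1/\epsilon)}{\log(1/q(\Lambda))},
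\end{equation*}
and let $N(0)=1$. The quantity $N(\Lambda)-1$ is of order $\sqrt{\Lambda/\mu}\log(1/\epsilon)$ for $\Lambda\ge\mu$, and of order $\log(1/\epsilon)/\log(2\mu/\Lambda)$ for $\Lambda\le\mu$. The function $N$ is increasing, and
\begin{equation}\label{doubling}
N(2\Lambda)\le CN(\Lambda),\qquad N(\epsilon\mu)\le2.
\end{equation}

\subsection{Convergence Analysis}

\begin{lem}
Suppose Assumptions 1--2 hold and \eqref{prox} holds in the first $n$ iterations of Algorithm 1. Then $x_n$, $y_n$ and $z_n$ have squared distance at most $2(1-a)^nR^2+2\xi^2/\mu^2$ from $\bth_t^\star$. If $\xi\le\epsilon\delta/2$, then $O(N(\lambda))$ iterations give \eqref{goal}.
\end{lem}

\begin{theorem}
Suppose Assumptions 1--3 hold. Then \eqref{goal} can be achieved with
\begin{itemize}
\item[(a)] $S=0$ and $T=O(N(H))$;
\item[(b)] $S=\lceil d^2\log_2(3H/\nu)\rceil$ and $T=O(N(\sigma+\tau+\nu))$, for any $\nu\in(0,H]$;
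\item[(c)] $S\le M^d\lceil d\log_2M\rceil$ and $T=O(N(\sigma))$, where $M=180\kappa/\epsilon$.
\end{itemize}
\end{theorem}

In each case the argument of $N$ is the part of the target's curvature that the message leaves unknown.

\subsection{Limits of Subquadratic Messages}

Let $\kappa>1$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Draw a Haar orthogonal matrix $U$ and, independently, a uniform vector $b$ of norm $\delta$. Set
\begin{equation}\label{ensemble}
\begin{gathered}
A=\frac{H}{(1+q)^2}(I-qU)(I-qU)^\top,\\
L_w(\bth)=\tfrac12\bth^\top A\bth,\qquad L_t(\bth)=L_w(\bth)-\ip{b}{\bth}.
\end{gathered}
\end{equation}
The singular values of $I-qU$ lie in $[1-q,1+q]$, so $\mu I\preceq A\preceq HI$. The pair is admissible even for $\sigma=\tau=0$.

\begin{theorem}
Let $\eta\in(0,1]$ and suppose that
\begin{equation}\label{budget}
S+d\le c\,\eta^3q^4\,\frac{d^2}{\kappa+T}.
\end{equation}
Then on \eqref{ensemble}, every $(S,T)$-protocol satisfies
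\begin{equation*}
\|\bph-\bth_t^\star\|\ge\frac{\delta}{2H\kappa^{1/4}}\;q^{(1+\eta)(T+1)}
\end{equation*}
with probability at least $3/4$. This holds even if the message depends on $U$ and the target is given $b$.
\end{theorem}

With no message, the Chebyshev iteration started at $\bth_w$ has error at most $2Rq^T$ on such tasks. Hence, in high dimension, $o(d^2)$ bits cannot improve the exponent of the convergence rate by any fixed percentage. In contrast, a matrix $\hat A\succeq\mu I$ within $\epsilon\mu$ of $A$ costs $O(d^2\log(\kappa/\epsilon))$ bits, and the single step $\bth_w-\hat A^{-1}\nabla L_t(\bth_w)$ then achieves \eqref{goal}. One-step adaptation is therefore possible on these tasks, but it needs a message of quadratic size. Because the bound holds for a random target, knowing the task distribution does not help.

\subsection{Limits of Longer Messages}

To go past $d^2$ bits, we hide many independent copies of \eqref{ensemble} in one convex loss. The next lemma confines a copy to a small ball while creating little negative curvature.

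\begin{lem}
There is a universal $C_1\ge2$ with the following property. Let $0<\Lambda\le H$, $r>0$ and $r_0=r/(C_1\kappa)$. For each matrix $0\preceq B\preceq\Lambda I$ there is a smooth function $h_B$ such that
\begin{itemize}
\item[(i)] $h_B(x)=\frac12x^\top Bx$ for $\|x\|\le r_0$, and $h_B(x)=0$ for $\|x\|\ge r$;
\item[(ii)] $\|\nabla h_B\|\le\mu r$ and $-\min\{\mu,\Lambda\}I\preceq\nabla^2h_B\preceq2\Lambda I$;
\item[(iii)] $h_B(x)$ and $\nabla h_B(x)$ are determined by $x$ and $Bx$.
\end{itemize}
\end{lem}

\begin{theorem}
Let $\kappa\ge4$ and $0<r\le R/8$. Suppose that either
\begin{itemize}
\item[(a)] $\sigma>0$, $\bar q=q(\sigma/8)$, and $S$ is arbitrary; or
\item[(b)] $\tau>0$, $\bar q=q(\tau/8)$, and $(S+1)(T+1)\le c\,(R/(8r))^d$.
\end{itemize}
If $d\ge C(\kappa+T)/\bar q^{\,4}$, then for every $(S,T)$-protocol there is an admissible pair on which
\begin{equation*}
\|\bph-\bth_t^\star\|\ge C_1^{-1}\kappa^{-9/4}\,r\,\bar q^{\,2(T+1)}
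\end{equation*}
with probability greater than $1/2$.
\end{theorem}

In part (b), $L_t-L_w$ is linear. The platform thus knows all of the curvature that the target will meet, but it does not know where the target will need it.

\subsection{The Optimal Trade-off}

Theorems 1--3 combine into our main result.

\begin{theorem}
Let $\eta\in(0,1/2]$, $\kappa\ge4$, $\epsilon\le(c/\kappa)^{9/\eta}$ and $d\ge d_0(\kappa,\epsilon,\eta)$. Then $1+T^\star(S)$ is of order
\begin{equation*}
\begin{cases}
N(H), & S\le c\,d^2/(\kappa+N(H)),\\[2pt]
N(\sigma+\tau), & 2d^2\log_2\frac1\epsilon\le S\le\epsilon^{-(1-\eta)d},\\[2pt]
N(\sigma), & S\ge\epsilon^{-(1+\eta)d}.
\end{cases}
\end{equation*}
The implied constants are universal, except that the lower bound in the second range carries a factor $\eta$.
\end{theorem}

Theorem 4 separates the roles of the two similarity constants of \cite{lin}. The gradient dissimilarity $\delta$ sets the initial distance $R$, and the federated model alone exploits it. The Hessian dissimilarity $\sigma$ affects the order of the cost only when the message is large enough to carry a matrix.

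\section{Knowledge Transfer at Constant Precision}

In Theorem 1(b), a constant number of bits per entry leaves a rounding error $\nu$ proportional to $H$. The resulting bound improves on Theorem 1(a) by only a constant factor. A different use of the same number of bits removes almost all of the dependence on $\kappa$.

\subsection{Recursive Adaptation}

Fix an integer $k\ge1$ and put
\begin{gather*}
K=2^k,\quad\gamma=\frac1{32K^2},\quad\Lambda=\sigma+\tau,\\
\lambda=2(\Lambda+\mu)/\gamma,\quad\lambda_j=K^j\lambda.
\end{gather*}
Let $J\ge0$ be the least integer with $\lambda_J\ge H/\gamma$. Write $A=\nabla^2L_w(\bth_w)=Q\,\mathrm{diag}(s_i)\,Q^\top$ with $Q$ orthogonal. The platform sends an orthogonal $\hat Q$ with $\|\hat Q-Q\|\le\gamma$, and numbers $\hat s_i$ with $|\log(\hat s_i/s_i)|\le\gamma$.

This message is too coarse to invert $A$, but it is accurate enough to pass from one shift $\lambda_{j+1}$ to the next smaller one. For that purpose the target forms
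\begin{equation*}
\hat F_j=\hat Q\,\mathrm{diag}\Big(\frac{\hat s_i+\lambda_{j+1}}{\hat s_i+\lambda_j}\Big)\hat Q^\top.
\end{equation*}
It corrects the remaining error with its own gradients, through
\begin{equation*}
\mathcal{A}(v)=\frac{\|v\|}{R}\Big[\nabla L_t\Big(\bth_w+\frac{Rv}{\|v\|}\Big)-\nabla L_t(\bth_w)\Big],
\end{equation*}
with $\mathcal{A}(0)=0$. Assumptions 2--3 give $\|\mathcal{A}(v)-Av\|\le\Lambda\|v\|$. Algorithm 2 approximately solves $(A+\lambda_jI)u=r$, and $O(\log\kappa)$ calls to it produce a step that satisfies \eqref{prox}.

\begin{algorithm}[t]
\footnotesize
\caption{$\mathrm{Solve}_j(r)$}
\begin{algorithmic}[1]
\If{$j=J$} \textbf{return} $r/\lambda_J$;
\EndIf
\State $u\leftarrow\mathrm{Solve}_{j+1}(\hat F_jr)$;
\State $r'\leftarrow r-\mathcal{A}(u)-\lambda_ju$; \quad //one local gradient
\State \textbf{return} $u+\mathrm{Solve}_{j+1}(\hat F_jr')$.
\end{algorithmic}
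\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}
Suppose Assumptions 1--3 hold and $\kappa\ge4$. For every integer $k\ge1$, \eqref{goal} can be achieved with
\begin{align*}
S&\le(2k+7)d^2+O\big(d(k+\log\log\kappa)\big),\\
T&=O\Big(2^k\kappa^{1/k}\log\kappa\,\sqrt{1+\frac{\sigma+\tau}{\mu}}\,\log\frac1\epsilon\Big).
\end{align*}
\end{theorem}

For quadratic tasks with a common Hessian, $O(d^2)$ bits thus reduce the factor $\sqrt\kappa$ to any fixed positive power of $\kappa$. The number of bits per entry of $\hat Q$ depends on neither $\kappa$ nor $\epsilon$.

\section{Conclusion}

We have determined the optimal cost of adaptation as a function of the amount of transferred knowledge, outside two transition windows. The optimal messages are the federated model, the model with its Hessian, and a table of the federated gradient. The exact trade-off inside the windows remains open. So does the optimal dependence on a prescribed Lipschitz constant of the Hessian, since that constant depends on $r$ in the instances of Theorem 3. Our results concern the worst-case optimization error on convex tasks. They do not rule out gains from small messages when the tasks have further structure, such as sparse or low-rank curvature.

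\appendices

\section{Proof of Lemma 1}

In all proofs we translate so that $\bth_w=0$, and write $f=L_t$, $x^\star=\bth_t^\star$ and $f^\star=f(x^\star)$. Define
\begin{equation*}
E_i=f(x_i)-f^\star+\tfrac\mu2\|z_i-x^\star\|^2.
\end{equation*}
Since $\|\nabla f(0)\|\le\delta$, we have $E_0\le\mu R^2$. Fix $i$, and let $x=x_{i+1}$ and $g=\nabla f(x)$. Squaring \eqref{prox} and using $(t/2+\xi)^2\le t^2+4\xi^2/3$ gives
\begin{equation}\label{descent}
\ip{g}{x-y_i}\le-\frac{\|g\|^2}{2\lambda}+\frac{2\xi^2}{3\lambda}.
\end{equation}
Expanding the update of $z_i$ and using convexity of the squared norm,
\begin{align*}
\tfrac\mu2\|z_{i+1}-x^\star\|^2\le{}&(1-a)\tfrac\mu2\|z_i-x^\star\|^2+\tfrac{a^2}{2\mu}\|g\|^2\\
&+a\big[\tfrac\mu2\|x-x^\star\|^2-\ip{g}{x-x^\star}\big]\\
&-a(1-a)\ip{g}{z_i-x}.
\end{align*}
The bracket is at most $f^\star-f(x)$ by strong convexity. Also $f(x)\le f(x_i)+\ip{g}{x-x_i}$, and $x-x_i-a(z_i-x)=(1+a)(x-y_i)$. Therefore
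\begin{equation*}
E_{i+1}\le(1-a)E_i+(1-a^2)\ip{g}{x-y_i}+\tfrac{a^2}{2\mu}\|g\|^2.
\end{equation*}
As $(1-a^2)/\lambda=a^2/\mu$, \eqref{descent} gives $E_{i+1}\le(1-a)E_i+a^2\xi^2/\mu$. Hence $E_n\le(1-a)^n\mu R^2+\xi^2/\mu$. This proves the distance bound for $x_n$ and $z_n$, and so for their convex combination $y_n$.

Finally, $q(\lambda)=(1-a)/(1+a)\ge(1-a)^2$. Thus $n\ge8N(\lambda)$ gives $(1-a)^n\le\epsilon^4\le\epsilon^2/4$, and \eqref{goal} follows when $\xi\le\epsilon\delta/2$.

\section{Proof of Theorem 1}

We use the volume bound for nets: in an $m$-dimensional normed space, a subset of a ball of radius $t$ contains a $\nu$-net of size at most $(3t/\nu)^m$, for $\nu\le t$. In each case below we set $\lambda=4\Lambda$ and verify \eqref{prox}. An iteration then takes two gradients, and Lemma 1 and \eqref{doubling} give the result.

For (a), let $\hat A=0$ and $\Lambda=H$. For (b), let $\hat A$ be the point nearest to $\nabla^2L_w(0)$ in a $\nu$-net of $\{X:\mu I\preceq X\preceq HI\}$, and let $\Lambda=\sigma+\tau+\nu$. In both cases $\|\nabla^2f-\hat A\|\le\Lambda$ on $\cB$. Take $\xi=0$ and use \eqref{newton}. By induction and Lemma 1, $\|y-x^\star\|\le\sqrt2R$, so $y\in\cB$. The identity
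\begin{equation*}
(\hat A+\lambda I)(x-x^\star)=\lambda(y-x^\star)+[\hat A(y-x^\star)-\nabla f(y)]
\end{equation*}
gives $\|x-x^\star\|\le\frac54\sqrt2R<2R$, so $x\in\cB$ too. The left side of \eqref{prox} equals $\|\nabla f(x)-\nabla f(y)-\hat A(x-y)\|$, which is at most $\Lambda\|x-y\|$.

For (c), let $\nu=\epsilon\delta/20$ and $\Lambda=\sigma+\epsilon\mu$, so that $M=9RH/\nu$. Take a $(\nu/H)$-net of $\cB$ with at most $M^d$ points. At each of them $\|\nabla L_w\|\le3RH$, so this gradient can be sent to accuracy $\nu$ with $\lceil d\log_2M\rceil$ bits. Let $G(x)$ be the value sent for the net point nearest to $x$. Then $\|G-\nabla L_w\|\le2\nu$ on $\cB$, and for $x,y\in\cB$,
\begin{equation}\label{table}
\|(\nabla f-G)(x)-(\nabla f-G)(y)\|\le\Lambda\|x-y\|+4\nu.
\end{equation}
The target searches a finite $\nu/(H+\lambda)$-net of $\cB$ for an $x$ with
\begin{equation*}
\|\nabla f(y)+G(x)-G(y)+\lambda(x-y)\|\le\Lambda\|x-y\|+5\nu.
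\end{equation*}
By \eqref{table}, any such $x$ satisfies \eqref{prox} with $\xi=9\nu\le\epsilon\delta/2$.

It remains to see that the search succeeds. By Lemma 1, $\|y-x^\star\|\le2R$. The minimizer of $f+\frac\lambda2\|\cdot-y\|^2$ is no farther from $x^\star$ than $y$ is, so it lies in $\cB$. The search point nearest to it has $\|\nabla f(x)+\lambda(x-y)\|\le\nu$, and it passes the test by \eqref{table}.

\section{Proof of Theorem 2}

Fix the shared randomness, so that the protocol is deterministic. We give $b$ to the target and answer a query $x$ with $Ax$, which determines $f(x)$ and $\nabla f(x)$.

\textit{Step 1: Revealing $U$ gradually.}
We maintain a subspace $V$, initially $\{0\}$, on which $U$ is known. A {\em forward step} chooses a unit vector $v\perp V$ and reveals $u=Uv$. A {\em backward step} chooses a unit vector $u\perp UV$ and reveals $v=U^\top u$. The choice depends only on the history, and $v$ is then added to $V$. By invariance of the Haar measure and induction, given the history, $U$ maps $V^\perp$ to $(UV)^\perp$ by a uniformly random isometry. So the revealed vector is uniform on the unit sphere of $(UV)^\perp$ in a forward step, and of $V^\perp$ in a backward step.

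To process a query $x$, take a forward step along the component of $x$ orthogonal to $V$. Then take a backward step along its component orthogonal to the updated $UV$. If a component is zero, choose the direction by a fixed rule. Afterwards $x$ and $U^\top x$ lie in $V$, and $Ax$ is known, because it is a fixed combination of $x$, $Ux$ and $U^\top x$. We process the output $\bph$ in the same way. A run of the target thus takes $m=2(T+1)$ steps, half of them forward.

\textit{Step 2: A potential.}
For $\psi\in V$ we have $\ip{\psi}{(I-qU)\psi}\ge(1-q)\|\psi\|^2$. Hence every $x$ has a unique decomposition
\begin{equation*}
x=(I-qU)\psi+Zx,\qquad\psi\in V,\quad Zx\perp V.
\end{equation*}
The linear map $Z$ is determined by the history. Since $\psi+Zx=x+qU\psi$,
\begin{equation*}
\|Zx\|^2=\|x\|^2+2q\ip{x}{U\psi}-(1-q^2)\|\psi\|^2.
\end{equation*}
Together with $x-Zx\in V+UV$, this gives
\begin{gather}
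\mathrm{dist}(x,V+UV)\le\|Zx\|\le\|x\|/\sqrt{1-q^2},\label{Z1}\\
\|Zx\|\le\|x\|\quad\text{if }x\perp UV.\label{Z2}
\end{gather}
At the end of a run, $(I-qU)^\top\bph\in V$, so $ZA\bph=0$ and $Zb=ZA(x^\star-\bph)$. Using \eqref{Z1} and $1-q^2\ge\kappa^{-1/2}$,
\begin{equation}\label{error}
\|\bph-x^\star\|\ge\frac{\|Zb\|}{H\kappa^{1/4}}.
\end{equation}

Let $\Gamma$ be the orthogonal projection onto $(UV)^\perp$ followed by $Z$. Put $d'=d-\dim V$ and
\begin{equation*}
D=d'-\|\Gamma\|_F^2.
\end{equation*}
By \eqref{Z2}, $\|\Gamma\|\le1$ and $D\ge0$. Initially $D=0$. We will always have $d'\ge d/2$. The quantity $D$ will measure how much all earlier queries help with the current one.

\textit{Step 3: The effect of one step.}
Consider a step that adds $v$, with $u=Uv$. Write $Z_+,\Gamma_+,D_+$ for the updated objects, and put
\begin{equation*}
w=\Gamma u,\qquad g=\|w\|^2\le1,\qquad p=1-q\ip{v}{w}>0.
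\end{equation*}
Since $Z(I-qU)v=v-qw$, for any $x$ and $z=Zx$ we have
\begin{equation*}
Z_+x=z-\frac{\ip{z}{v}}{p}(v-qw).
\end{equation*}
Indeed, the right side is orthogonal to $V$ and $v$, and it differs from $x$ by an element of $(I-qU)(V+\mathbb{R}v)$. Using $\|v-qw\|^2=2p-1+q^2g$, we obtain
\begin{equation}\label{identity}
\|Z_+x\|^2=\|z\|^2-\frac{1-q^2g}{p^2}\ip{z}{v}^2+\frac{2q}{p}\ip{z}{v}\ip{z}{w}.
\end{equation}

Let $e=Zb/\|Zb\|$, or $e=0$ if $Zb=0$. Define the {\em deviation} $\zeta$ of the step as the largest absolute value among
\begin{itemize}
\item $\ip{v}{\Gamma u}$ and $\ip{v}{\Gamma\Gamma^\top\Gamma u}$, in every step;
\item $\ip{e}{\Gamma u}$ and $\|\Gamma u\|^2-(1-D/d')$, in a forward step;
\item $\ip{e}{v}$, in a backward step.
\end{itemize}
Given the history, each of these is a mean-zero, $2$-Lipschitz function of a uniform unit vector in dimension $d'\ge d/2$. Such a function has subgaussian norm at most $C/\sqrt d$ \cite[Theorem 5.1.4]{vershynin}. So there is a universal $c_0>0$ with
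\begin{equation}\label{mgf}
\mathbb{E}\big[\exp(c_0d\zeta^2)\mid\text{history}\big]\le2.
\end{equation}

We claim that every step satisfies
\begin{equation}\label{defect}
D_+\le D+(1-q^2)+14\zeta.
\end{equation}
First let $\zeta\le1/2$, so that $p\ge1/2$ and $p^{-2}\le1+6\zeta$. Sum \eqref{identity} over an orthonormal basis of $(UV)^\perp$ that contains $u$. The left sides add up to $\|\Gamma_+\|_F^2+\|Z_+u\|^2$, so
\begin{align*}
D_+-D={}&-1+\frac{1-q^2g}{p^2}\|\Gamma^\top v\|^2\\
&-\frac{2q}{p}\ip{v}{\Gamma\Gamma^\top\Gamma u}+\|Z_+u\|^2.
\end{align*}
By \eqref{identity} with $x=u$, $\|Z_+u\|^2\le g+4\zeta$. Hence
\begin{equation*}
D_+-D\le-1+(1-q^2g+6\zeta)+4\zeta+(g+4\zeta),
\end{equation*}
which gives \eqref{defect}. Now let $\zeta>1/2$. The maps $\Gamma_+$ and $\Gamma$ agree on the vectors of $(UV)^\perp$ that are orthogonal to $u$ and $\Gamma^\top v$. Thus $\|\Gamma_+\|_F^2\ge\|\Gamma\|_F^2-2$ and $D_+\le D+1$, which again gives \eqref{defect}.

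Next, let $\zeta\le1/2$ and apply \eqref{identity} to $b$. A forward step multiplies $\|Zb\|^2$ by at least
\begin{align*}
1-(1-q^2g)(1+6\zeta)-4\zeta&\ge q^2g-10\zeta\\
&\ge q^2(1-2D/d)-11\zeta.
\end{align*}
A backward step multiplies it by at least $1-4\zeta^2-4\zeta\ge1-6\zeta$. With $\beta=2D/d+11\zeta/q^2$, we conclude that
\begin{equation}\label{decay}
\|Z_+b\|^2\ge(1-\beta)\|Zb\|^2\cdot
\begin{cases}q^2,&\text{forward},\\1,&\text{backward}.\end{cases}
\end{equation}

\textit{Step 4: Many targets and one message.}
Set
\begin{equation*}
n=\Big\lfloor\frac{\eta d}{200m}\Big\rfloor,\qquad
\gamma=\frac{q^2}{200}\min\Big\{\eta(1-q^2),\frac1{\sqrt m}\Big\}.
\end{equation*}
Condition \eqref{budget} implies $n\ge1$, so $\eta d/400\le nm\le\eta d/200$. Draw independent copies $b_1,\dots,b_n$ of $b$. For a fixed string in $\{0,1\}^S$, run the target with that string on $b_1,\dots,b_n$ in turn. Each run sees only its own answers, but we keep enlarging the same $V$. During run $i$, deviations are defined with $b=b_i$.

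The string is fixed, so \eqref{mgf} applies to all $nm$ steps. By Markov's inequality and a union bound, with probability at least $1-2^{S+nm}\exp(-c_0dnm\gamma^2)$ we have
\begin{equation}\label{event}
\sum\nolimits_{\text{all steps}}\zeta^2\le nm\gamma^2\quad\text{for every string}.
\end{equation}
Since $(1-q^2)^2\ge1/\kappa$, the quantity $dnm\gamma^2$ is at least a universal multiple of $\eta^3q^4d^2/(\kappa+T)$. So if $c$ in \eqref{budget} is small enough, \eqref{event} has probability at least $9/10$.

From now on use the string that the platform actually sends. Call a run {\em good} if its own steps satisfy $\sum\zeta^2\le9m\gamma^2$. On the event \eqref{event}, at most $n/9$ runs are not good. On that event, Cauchy--Schwarz and \eqref{defect} also give, at all times,
\begin{equation*}
D\le nm(1-q^2+14\gamma)\le\eta(1-q^2)d/100.
\end{equation*}
In a good run, each $\zeta$ is at most $3\gamma\sqrt m\le3q^2/200$, and the deviations sum to at most $3m\gamma$. Therefore each $\beta$ is at most $1/5$, and $\sum\beta\le m\eta(1-q^2)/5$. Using $1-\beta\ge\exp(-2\beta)$ and $1-q^2\le\log q^{-2}$,
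\begin{equation*}
\prod(1-\beta)\ge\exp\big(-(T+1)\eta(1-q^2)\big)\ge q^{2\eta(T+1)}.
\end{equation*}
By \eqref{decay}, on the event \eqref{event} a good run $i$ multiplies $\|Zb_i\|$ by at least $q^{(1+\eta)(T+1)}$.

At the start of run $i$, the space $V+UV$ has dimension at most $d/100$. It is a function of $U,b_1,\dots,b_{i-1}$, so it is independent of $b_i$. By Markov's inequality, the projection of $b_i$ onto it has squared norm above $3\delta^2/4$ with probability at most $1/75$. Otherwise \eqref{Z1} gives $\|Zb_i\|\ge\delta/2$ at the start of the run.

By \eqref{error}, a uniformly chosen run violates the bound of the theorem with probability at most $\frac1{10}+\frac19+\frac1{75}<\frac14$. Each run has the law of the original experiment, which proves the theorem.

\section{Proof of Lemma 2}

Fix a smooth even function $p$ with $p(0)=0$ and $0\le p''\le1$, such that $p''=1$ on $[-1,1]$ and $p''=0$ outside $[-2,2]$. Then $\Psi(y)=p(\|y\|)$ is smooth, equals $\|y\|^2/2$ on the unit ball, and satisfies $\|\nabla\Psi\|\le2$ and $0\preceq\nabla^2\Psi\preceq I$. Let
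\begin{equation*}
g(x)=\Lambda r_0^2\,\Psi\Big(\frac{B^{1/2}x}{\sqrt\Lambda\,r_0}\Big).
\end{equation*}
Then $g(x)=\frac12x^\top Bx$ for $\|x\|\le r_0$, and
\begin{equation*}
0\preceq\nabla^2g\preceq\Lambda I,\quad\|\nabla g\|\le2\Lambda r_0,\quad|g(x)|\le2\Lambda r_0\|x\|.
\end{equation*}
Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $1$ for $\|x\|\le r/2$ and to $0$ for $\|x\|\ge r$, with $\|\nabla\chi\|\le C/r$ and $\|\nabla^2\chi\|\le C/r^2$. Put $h_B=\chi g$, so that (i) holds. For a large enough universal $C_1$, the product rule gives
\begin{gather*}
\|\nabla h_B\|\le C_1\Lambda r_0=\Lambda r/\kappa,\\
\|\nabla^2h_B-\chi\nabla^2g\|\le C_1\Lambda r_0/r=\Lambda/\kappa.
\end{gather*}
Since $\Lambda/\kappa\le\min\{\mu,\Lambda\}$, this proves (ii). Property (iii) holds because $g$ is a fixed smooth function of $x^\top Bx$.

\section{Proof of Theorem 3}

Let $\Lambda=\sigma/4$ in case (a) and $\Lambda=\tau/4$ in case (b). Draw $(A,b)$ from \eqref{ensemble} with $(\mu,H,\delta)$ replaced by $(2\mu,2\mu+\Lambda,2\mu r_0)$. The corresponding value of $q$ is $\bar q$. Put $B=A-2\mu I$ and
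\begin{equation*}
F(x)=\mu\|x\|^2+h_B(x)-\ip{b}{x}.
\end{equation*}
By Lemma 2, $\mu I\preceq\nabla^2F\preceq(2\mu+2\Lambda)I\preceq HI$. As $\|A^{-1}b\|\le r_0$, the minimizer of $F$ is $A^{-1}b$. Given $b$, a query to $F$ can be answered with one product with $A$.

Call an output {\em accurate} if its error is less than $C_1^{-1}\kappa^{-9/4}r\bar q^{\,2(T+1)}$. Theorem 2 with $S=0$ and $\eta=1$ applies by the assumption on $d$. It shows that an algorithm with no message and $T$ queries to $F$ is accurate with probability at most $1/4$.

In each case below, we fix the shared randomness and show that the protocol is accurate with probability at most $0.44$ on a random admissible pair. Averaging then gives the pair in the theorem.

\textit{Case (a).} Take $L_w(x)=\mu\|x\|^2$ and $L_t=F$. The gradients differ by at most $\mu r+2\mu r_0\le\delta$ and the Hessians by at most $2\Lambda\le\sigma$, so the pair is admissible. The message is a constant, and the claim follows.

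\textit{Case (b).} Let $\mathcal{Z}$ be a maximal $2r$-separated subset of the ball of radius $R/4$, with $0\in\mathcal{Z}$. The balls of radius $2r$ around its points cover that ball, so $|\mathcal{Z}|\ge(R/(8r))^d$. The open balls of radius $r$ around its points are disjoint, and we call them {\em cells}. Draw independent copies $B_z$ of $B$ for $z\in\mathcal{Z}$, and set
\begin{equation*}
L_w(x)=\mu\|x\|^2+\sum\nolimits_{z\in\mathcal{Z}}h_{B_z}(x-z).
\end{equation*}
By Lemma 2, its minimizer is $0$, its Hessian lies between $\mu I$ and $HI$, and $\|\nabla^2L_w(x)-\nabla^2L_w(0)\|\le3\Lambda\le\tau$. For a uniform $z\in\mathcal{Z}$ and an independent $b$, let
\begin{equation*}
L_t(x)=L_w(x)-\ip{2\mu z+b}{x}.
\end{equation*}
The pair is admissible, because $\|2\mu z+b\|\le\delta/2+\mu r\le\delta$. Up to a constant that depends only on $(z,b)$, $L_t$ is the sum of $F(\cdot-z)$, with $B=B_z$, and the terms of the other cells. Its minimizer is $z+(B_z+2\mu I)^{-1}b$.

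Draw $n=\lfloor|\mathcal{Z}|/(100(T+1))\rfloor$ independent targets $(z_i,b_i)$, and run them in turn with a fixed string as the message. During run $i$, reveal the matrix of the cell of $z_i$ and of every queried cell. These are at most $T+1$ matrices. Call run $i$ {\em fresh} if $B_{z_i}$ was not revealed in an earlier run.

Condition on the earlier runs, on a fresh $z_i$, and on the matrices of all other cells. Then $(B_{z_i},b_i)$ has its original law, and the run is an algorithm for $F$ with no message. So, given the earlier runs, run $i$ is both fresh and accurate with probability at most $1/4$. By the Azuma--Hoeffding inequality, more than $3n/8$ runs are fresh and accurate with probability at most $\exp(-n/32)$. For small $c$, the hypothesis gives $n\ge32(S+3)$. The probability that this happens for some string is then at most $2^S\exp(-n/32)\le1/20$.

Now use the actual message. The point $z_i$ is independent of that message and of the earlier runs. Hence run $i$ fails to be fresh with probability at most $n(T+1)/|\mathcal{Z}|\le1/100$. A uniformly chosen run is therefore accurate with probability at most $\frac38+\frac1{20}+\frac1{100}<0.44$. It has the law of the original experiment, which proves the theorem.

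\section{Proof of Theorem 4}

The assumption on $\epsilon$ gives $C\kappa^{9/4}\le\epsilon^{-\eta/4}$, where $C$ is as large as we wish if $c$ is small.

The upper bounds are the three parts of Theorem 1. In (b), take $\nu=\epsilon\mu$ and use \eqref{doubling} and $\lceil d^2\log_2(3\kappa/\epsilon)\rceil\le2d^2\log_2(1/\epsilon)$. In (c), $M\le\epsilon^{-1-\eta/4}$, so the table has at most $\epsilon^{-(1+\eta)d}$ bits for large $d$.

For the lower bounds let $T=T^\star(S)$, and note that $T\le CN(H)$. In the first range, $q=q(H-\mu)\ge1/3$, so \eqref{budget} holds with $\eta=1$ when $d$ is large. The event of Theorem 2 must intersect the event \eqref{goal}. Hence $q^{2(T+1)}\le2\kappa^{5/4}\epsilon\le\sqrt\epsilon$, and $1+T\ge cN(H)$ by \eqref{doubling}.

Next we show that $1+T\ge cN(\sigma)$ for every $S$. If $\sigma\le\epsilon\mu$, this follows from \eqref{doubling}. Otherwise $q(\sigma/8)\ge c\epsilon$, so Theorem 3(a) applies with $r=R/8$ once $d\ge d_0$. It gives $\bar q^{\,2(T+1)}\le8C_1\kappa^{9/4}\epsilon\le\sqrt\epsilon$, as required.

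Finally let $S\le\epsilon^{-(1-\eta)d}$. We show that $1+T\ge c\eta N(\tau)$, and may again assume $\tau>\epsilon\mu$. Take $r=\epsilon^{1-\eta/2}R/8$. Then $(R/(8r))^d=\epsilon^{-(1-\eta/2)d}$, so Theorem 3(b) applies for large $d$. It gives
\begin{equation*}
\bar q^{\,2(T+1)}\le8C_1\kappa^{9/4}\epsilon^{\eta/2}\le\epsilon^{\eta/4},
\end{equation*}
as required. Since $N(\sigma+\tau)\le C\max\{N(\sigma),N(\tau)\}$, the theorem follows.

\section{Proof of Theorem 5}

The orthogonal matrices contain a $\gamma$-net of size at most $(3/\gamma)^{d^2}\le2^{(2k+7)d^2}$. Each $\log s_i$ lies in a known interval of length $\log\kappa$. This gives the bound on $S$.

We first show by downward induction on $j$ that, for all $r$,
\begin{equation}\label{solve}
\|r-(A+\lambda_jI)\,\mathrm{Solve}_j(r)\|\le2\gamma\|r\|.
\end{equation}
For $j=J$ the left side is $\|Ar\|/\lambda_J\le\gamma\|r\|$. For $j<J$, let $\varphi(s)=(s+\lambda_{j+1})/(s+\lambda_j)$ and $F_j=\varphi(A)$. For $s>0$ we have $1\le\varphi(s)\le K$ and $|s\varphi'(s)|\le K$. Thus
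\begin{equation*}
\|F_j^{-1}\|\le1,\quad\|\hat F_j\|\le K,\quad\|F_j-\hat F_j\|\le3\gamma K.
\end{equation*}
For $u=\mathrm{Solve}_{j+1}(\hat F_jr)$, the residual $r-(A+\lambda_jI)u$ equals
\begin{equation*}
F_j^{-1}\big[(F_j-\hat F_j)r+\hat F_jr-(A+\lambda_{j+1}I)u\big].
\end{equation*}
By the induction hypothesis, its norm is at most $5\gamma K\|r\|$. In particular $\|u\|\le2\|r\|/\lambda$. The vector $r'$ in Algorithm 2 differs from this residual by at most $\Lambda\|u\|\le\gamma\|r\|$, so $\|r'\|\le6\gamma K\|r\|$. Applying the same estimate to the second recursive call, the final residual is at most
\begin{equation*}
\gamma\|r\|+5\gamma K\|r'\|\le(\gamma+30\gamma^2K^2)\|r\|\le2\gamma\|r\|.
\end{equation*}
This proves \eqref{solve}. With $\nabla f(0)$ stored, $\mathrm{Solve}_0$ uses $2^J-1$ gradients. Since $H/(\gamma\lambda)\le\kappa$, we have $2^J\le2\kappa^{1/k}$.

We now implement \eqref{prox} with $\xi=0$. By Lemma 1, we may assume $\|y-x^\star\|\le\sqrt2R$. Let $r=-\nabla f(y)$, $u^\star=(A+\lambda I)^{-1}r$, $u_0=0$ and
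\begin{equation*}
u_{i+1}=u_i+\mathrm{Solve}_0\big(r-\mathcal{A}(u_i)-\lambda u_i\big).
\end{equation*}
Put $e_i=\|r-(A+\lambda I)u_i\|$, so that $\|u_i-u^\star\|\le e_i/\lambda$. By \eqref{solve} and $2\Lambda\le\gamma\lambda$,
\begin{align*}
e_{i+1}&\le\Lambda\|u_i\|+2\gamma(e_i+\Lambda\|u_i\|)\\
&\le3\gamma e_i+\gamma\lambda\|u^\star\|.
\end{align*}
Also $e_0\le(1+\gamma\kappa)\lambda\|u^\star\|$ and $\gamma\le1/128$. After $i=\lceil\log_2\kappa\rceil+3$ rounds, we therefore have $e_i\le2\gamma\lambda\|u^\star\|$. Then $\|u_i\|\ge(1-2\gamma)\|u^\star\|$, and so $e_i\le\lambda\|u_i\|/16$.

Take $x=y+u_i$. The vector $(A+\lambda I)(x-x^\star)$ is within $e_i$ of $\lambda(y-x^\star)+[A(y-x^\star)-\nabla f(y)]$. As $\Lambda\le\lambda/16$,
\begin{equation*}
\|x-x^\star\|\le\tfrac{17}{16}\|y-x^\star\|+\tfrac1{16}\|x-y\|.
\end{equation*}
It follows that $\|x-x^\star\|\le\frac65\|y-x^\star\|<2R$, so $x\in\cB$. Hence
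\begin{equation*}
\|\nabla f(x)+\lambda(x-y)\|\le e_i+\Lambda\|u_i\|\le\tfrac\lambda8\|x-y\|,
\end{equation*}
which implies \eqref{prox}. Each iteration of Algorithm 1 thus uses $O(\kappa^{1/k}\log\kappa)$ gradients. By Lemma 1, $O(N(\lambda))=O(2^k\sqrt{1+\Lambda/\mu}\,\log(1/\epsilon))$ iterations suffice, which proves the theorem.

\end{document}
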